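\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gin}{\mathrm{Gin}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal lower bounds for overcrowding probabilities and for exponential moments of pair functionals under stationary determinantal point processes with Hermitian kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
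\maketitle

\begin{abstract}
We determine how thin the tail of the number $\#$ of particles in a fixed ball can be for a stationary determinantal point process on $\R^d$ with a Hermitian kernel and positive intensity. Only the law is assumed to be translation-invariant, and no regularity of the kernel is required. The probability that $\#\ge n$ is always at least $\exp(-A_d\,n^{1+1/m}\log n-O(n^{1+1/m}))$, where $m=\lceil d/2\rceil$ and the constant $A_d$ is explicit and optimal. In even dimension it is at least $c^n$ times the corresponding probability for the Ginibre process of the same intensity, with $c>0$ depending on the process and the ball. Consequently, in this class a sub-Poissonian estimate of Bufetov's type, $\E\exp(\lambda\#^2)\le\exp(C(e^{\kappa\lambda}-1))$, requires $\kappa\ge2$ on the line and $\kappa\ge4$ in the plane, and both values are attained. For $d\ge3$ the expectation is infinite for every $\lambda>0$.
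\end{abstract}

\section{Introduction and the statement of the results}

For a locally finite configuration $X\subset\R^d$ and a bounded Borel set $D$, write $\#_D(X)$ for the number of particles of $X$ in $D$. A compactly supported function $q$ of two variables that vanishes on the diagonal defines the pair functional
\[
\mathbf S_q(X)=\sum_{x,y\in X}q(x,y).
\]
Bufetov \cite{Buf} considered determinantal processes on $\R$ and on $\C$ whose kernels come from entire functions of order $\sigma$ and finite type. He bounded $\Prob(\#_D\ge n)$ by $\exp(Cn^2-\frac1{2\sigma}n^2\log n)$ and deduced the \emph{sub-Poissonian estimate}
\begin{equation}\label{eq:subP}
\E\exp(\lambda\#_D^2)\le\exp\bigl(C(e^{\kappa\lambda}-1)\bigr),\qquad\lambda>0,
\end{equation}
along with its analogue for $\mathbf S_q$. His stationary determinantal examples are the sine-process and the Ginibre process. (The arXiv version of \cite{Buf} states \eqref{eq:subP} with $\kappa=\sigma$. The substitution $t=n^2$ turns $\frac1{2\sigma}n^2\log n$ into $\frac1{4\sigma}t\log t$, so the argument gives $\kappa=4\sigma$.)

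How far can \eqref{eq:subP} be improved by choosing a more repulsive process, and does it have an analogue in higher dimension? We answer both questions for the class of all stationary determinantal processes with Hermitian kernels. The smallest possible $\kappa$ is $2$ on the line and $4$ in the plane. In dimension three and higher, the left-hand side of \eqref{eq:subP} is infinite for every nonempty process of the class, every ball $D$ and every $\lambda>0$.

These statements follow from a lower bound for $\Prob(\#_D\ge n)$ that holds throughout the class. Earlier sharp results concern particular kernels. Krishnapur \cite{Kri} found the asymptotics $\exp(-(\frac12+o(1))n^2\log n)$ for the Ginibre process in a disc, and Holcomb and Valk\'o \cite{HV} found $\exp(-\frac\beta2n^2\log n+O(n^2))$ for the $\mathrm{Sine}_\beta$ process. Fenzl and Lambert \cite{FL} treated higher Landau levels in growing discs. The relevant eigenvalues were studied by Widom \cite{Wid} for convolution kernels on the line, and by Raikov and Warzel \cite{RW}, Melgaard and Rozenblum \cite{MR}, and Filonov and Pushnitski \cite{FP} for Landau levels. Extremal problems over determinantal processes with convolution kernels were solved, for second-order characteristics, by Borodin and Serfaty \cite{BS} and by Biscio and Lavancier \cite{BL}. The new point here is that the kernel need not be of convolution type, smooth, or rotationally symmetric.

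We now specify the class. A locally trace class operator $K$ on $L^2(\R^d)$ with $0\le K\le1$ induces a determinantal process $\Prob_K$, see \cite{Mac,Sos,HKPV}. Replacing $K$ by $\bar gKg$, where $g$ is a measurable function with $|g|=1$, does not change the process.

\begin{assumption}\label{asm}
The operator $K$ on $L^2(\R^d)$ is locally of trace class, $0\le K\le1$, $K\ne0$, and the measure $\Prob_K$ is invariant under all translations.
\end{assumption}

We denote the intensity of $\Prob_K$ by $\rho>0$. The Ginibre process shows that $K$ need not commute with translations. It does, however, commute with magnetic translations.

\begin{proposition}\label{prop:field}
Under Assumption~\ref{asm} there is a unique real antisymmetric bilinear form $B$ on $\R^d$ such that, for some measurable $g$ with $|g|=1$, the operator $\bar gKg$ commutes with all the operators
\[
\tau_tf(x)=e^{iB(t,x)}f(x-t),\qquad t\in\R^d.
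\]
\end{proposition}

We call $B$ the \emph{field} of $K$. Convolution kernels have $B=0$. Let $2r$ be the rank of $B$, and put
\[
s=d-2r,\qquad m=r+s.
\]
If $s=0$, define the \emph{filling factor} $\nu=\pi^r\rho/\sqrt{\det B}$ and put $Q=\lceil\nu\rceil$. If $s>0$, put $Q=1$. Finally, set
\begin{equation}\label{eq:pA}
p=1+\frac1m,\qquad A=\frac1{m+1}\Bigl(\frac{2^s\,m!}{Q}\Bigr)^{1/m}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $K$ satisfy Assumption~\ref{asm}, and let $D$ be a bounded Borel set with nonempty interior. There is a constant $C=C(K,D)$ such that
\begin{equation}\label{eq:lower}
\Prob_K(\#_D\ge n)\ge\exp\bigl(-An^p\log n-Cn^p\bigr),\qquad n\ge1.
\end{equation}
Conversely, for every antisymmetric form $B$ and every $\rho>0$ there is an operator $K$ satisfying Assumption~\ref{asm}, with field $B$ and intensity $\rho$, such that for every bounded Borel set $D$ and a suitable $C$ we have
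\begin{equation}\label{eq:upper}
\Prob_K(\#_D\ge n)\le\exp\bigl(-An^p\log n+Cn^p\bigr),\qquad n\ge1.
\end{equation}
\end{theorem}

Operators satisfying \eqref{eq:upper} for all bounded $D$ will be called \emph{extremal}. The bound \eqref{eq:lower} is weakest when $r=\lfloor d/2\rfloor$ and $Q=1$. With these values it therefore holds for every $K$, which is the statement made in the abstract. The largest possible leading term of $-\log\Prob_K(\#_D\ge n)$ in the first four dimensions is as follows:
\[
\begin{array}{c|c|c|c}
d=1&d=2&d=3&d=4\\ \hline
\rule{0pt}{2.8ex}n^2\log n&\frac12n^2\log n&\frac23n^{3/2}\log n&\frac{\sqrt2}3n^{3/2}\log n
\end{array}
\]

The exponent has a simple informal meaning. Write $\R^d=\C^r\times\R^s$, with coordinates $(z,u)$. For a product of Ginibre and sine kernels, the range of $K$ has an orthonormal basis that behaves near the origin like the monomials $\bar z^\alpha u^\gamma$. These involve $m$ variables rather than $d$, because each magnetic plane contributes only one. Such a basis function has mass about $1/(|\alpha|+2|\gamma|)!$ in $D$, and $n$ particles must use $n$ different basis functions. The theorem says that every operator with the same field has at least as many states of comparable mass in $D$.

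In even dimension the error term can be reduced much further. The Ginibre process on $\C^{d/2}$ has the kernel $\pi^{-d/2}\exp(\bar z\cdot z'-|z|^2/2-|z'|^2/2)$.

\begin{theorem}\label{thm:gin}
Let $d$ be even, let $K$ satisfy Assumption~\ref{asm}, and let $\Prob_\Gin$ be the Ginibre process dilated to have the same intensity as $\Prob_K$. For every Euclidean ball $D$ there is $c=c(K,D)>0$ such that
\[
\Prob_K(\#_D\ge n)\ge c^n\,\Prob_\Gin(\#_D\ge n),\qquad n\ge1.
\]
If $B$ is degenerate, or if $\nu\ne1$, then the $n$-th root of the ratio of the first probability to the second tends to infinity.
\end{theorem}

We turn to the consequences for exponential moments.

\begin{corollary}\label{cor:count}
Let $K$ and $D$ be as in the first part of Theorem~\ref{thm:main}, and put $\kappa_*=p/A$. There is $c>0$ such that
\[
\E_{\Prob_K}\exp(\lambda\#_D^p)\ge\exp\bigl(c(e^{\kappa_*\lambda}-1)\bigr),\qquad\lambda>0.
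\]
For extremal $K$ the reverse inequality holds with another constant. Moreover:
\begin{enumerate}
\item if $d=1$, then \eqref{eq:subP} requires $\kappa\ge\kappa_*=2$;
\item if $d=2$ and $B\ne0$, then \eqref{eq:subP} requires $\kappa\ge\kappa_*=4\lceil\nu\rceil$;
\item if $d\ge3$, or if $d=2$ and $B=0$, then $\E_{\Prob_K}\exp(\lambda\#_D^2)=\infty$ for all $\lambda>0$.
\end{enumerate}
\end{corollary}

In the plane the best exponent is thus a step function of the filling factor.

\begin{proof}
Let $\Phi(\lambda)=\log\E\exp(\lambda\#_D^p)$. By \eqref{eq:lower}, $\Phi(\lambda)\ge n^p(\lambda-C-A\log n)$ for every $n\ge1$. For large $\lambda$, the choice $n=\lfloor e^{(\lambda-C-1)/A}\rfloor$ gives $\Phi(\lambda)\ge ce^{\kappa_*\lambda}$. For bounded $\lambda$, use Jensen's inequality $\Phi(\lambda)\ge\lambda\E\#_D^p$.

If \eqref{eq:upper} holds, then
\[
e^{\Phi(\lambda)}\le1+\sum_{n\ge1}e^{-n^p}\exp\bigl(n^p(\lambda+C+1-A\log n)\bigr).
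\]
Since $\max_{x>0}x^p(b-A\log x)=\frac A{pe}e^{pb/A}$, we get $\Phi(\lambda)\le C'e^{\kappa_*\lambda}$. On $[0,1]$ convexity gives $\Phi(\lambda)\le\lambda\Phi(1)$, and the reverse inequality follows.

In cases 1 and 2 we have $p=2$, while $A=1$ and $A=1/(2Q)$ respectively. In case 3 we have $p<2$, so $e^{\lambda n^2}\Prob_K(\#_D\ge n)\to\infty$.
\end{proof}

For a real continuous compactly supported $q$ vanishing on the diagonal, put
\[
\Lambda(q)=\sup_\mu\iint q\,d\mu\,d\mu,
\]
where $\mu$ ranges over probability measures on $\R^d$. If $q(x,y)+q(y,x)>0$ for some $x,y$, then $\Lambda(q)>0$. Otherwise $\mathbf S_q\le0$ identically.

\begin{corollary}\label{cor:pair}
Let $K$ satisfy Assumption~\ref{asm}, and let $q$ be as above, with $\Lambda(q)>0$. In cases 1 and 2 of Corollary~\ref{cor:count},
\[
\liminf_{\lambda\to\infty}\frac1\lambda\log\log\E_{\Prob_K}e^{\lambda\mathbf S_q}\ge\kappa_*\Lambda(q),
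\]
and for extremal $K$ the limit exists and equals $\kappa_*\Lambda(q)$. In case 3 we have $\E_{\Prob_K}e^{\lambda\mathbf S_q}=\infty$ for all $\lambda>0$.
\end{corollary}

Theorem~\ref{thm:main} is proved in three steps. Section~\ref{sec:field} constructs the field. Section~\ref{sec:triang} contains the main idea: whatever $K$ may be, its square root, restricted to $D$ and multiplied by a bounded weight, has a triangular matrix with an explicit diagonal in two suitable orthonormal systems. Section~\ref{sec:end} multiplies the diagonal entries and exhibits extremal operators. Theorem~\ref{thm:gin} and Corollary~\ref{cor:pair} are proved in Sections~\ref{sec:ball} and~\ref{sec:pair}.

Throughout, $T=K^{1/2}$, inner products are linear in the first argument, and $z\cdot w=\sum z_jw_j$. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $k$, $\lambda$ or any multi-index.

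\section{Beginning of the proof of Theorem~\ref{thm:main}: stationarity and magnetic translations}\label{sec:field}

The proof of Proposition~\ref{prop:field} recovers the products of a kernel along cycles from its principal minors. This device is familiar from work on equivalent kernels, see Loewy \cite{Loe} and Stevens \cite{Ste}.

We also use Bargmann's description \cite{Bar} of projective representations of $\R^d$, in the following form. Let $U_t$, $t\in\R^d$, be unitary operators, strongly continuous in $t$ near $0$, such that $U_tU_{t'}$ is always a scalar multiple of $U_{t+t'}$. Then the $U_t$ can be multiplied by unimodular scalars so that they become strongly continuous everywhere and satisfy
\begin{equation}\label{eq:weyl}
U_tU_{t'}=e^{iB(t,t')}U_{t+t'}
\end{equation}
for a real antisymmetric bilinear form $B$.

\begin{proof}[Proof of Proposition~\ref{prop:field}]
The operator $T\one_D$ is Hilbert--Schmidt for bounded $D$. Hence there is a locally square-integrable map $x\mapsto V_x\in L^2(\R^d)$ such that $Tf=\int f(x)V_x\,dx$ for compactly supported $f$. We have $K(x,y)=\langle V_y,V_x\rangle$, and the correlation functions of $\Prob_K$ are the Gram determinants of these vectors. By stationarity we may write $V_x=\sqrt\rho\,v_x$ with $\|v_x\|=1$. Let $P_x$ be the orthogonal projection onto $v_x$.

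\emph{Continuity.} The second correlation function is translation-invariant, so
\[
\|P_x-P_y\|_{\mathrm{HS}}^2=2-2|\langle v_y,v_x\rangle|^2
\]
agrees almost everywhere with a function of $x-y$. Thus, for almost every $t$, the function $x\mapsto\|P_{x+t}-P_x\|_{\mathrm{HS}}$ is almost everywhere constant. As an element of $L^2_{\mathrm{loc}}$, this function depends continuously on $t$. It is therefore constant for every $t$, and the constant tends to $0$ as $t\to0$. It follows that the mollifications of $x\mapsto P_x$ converge to it in $L^\infty$.

After changing $v_x$ on a null set, we may thus assume that $P_x$ is uniformly continuous. The Gram determinants are then continuous, and so translation-invariant everywhere. Call $x$ and $y$ \emph{adjacent} if $\langle v_y,v_x\rangle\ne0$. This relation is translation-invariant. Nearby points are adjacent, so the resulting graph on $\R^d$ is connected.

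\emph{Cycles.} We claim that the continuous functions
\[
b(x_1,\dots,x_n)=\tr(P_{x_1}\cdots P_{x_n})=\prod_{i\in\Z/n\Z}\langle v_{x_{i+1}},v_{x_i}\rangle
\]
are translation-invariant. We know this for $n\le2$, and we know that $|b|$ is invariant for all $n$. Let $n\ge3$ and argue by induction.

Suppose that $x_i$ and $x_j$ are adjacent for some distinct indices $i,j$ that are not neighbours in $\Z/n\Z$. Then $b(x_1,\dots,x_n)\,|\langle v_{x_j},v_{x_i}\rangle|^2$ is the product of the values of $b$ on two shorter cycles, and the claim follows.

Otherwise, the only $n$-cycles that can contribute to the Gram determinant are $i\mapsto i\pm1$. Together they contribute $2(-1)^{n-1}\operatorname{Re}b(x_1,\dots,x_n)$. The remaining permutations split into shorter cycles and give invariant terms. So both $|b|$ and $\operatorname{Re}b$ are unchanged by translation. The continuous function $t\mapsto b(x_1+t,\dots,x_n+t)$ then takes at most two values, and hence is constant.

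\emph{The representation.} Fix $t$. For adjacent $x,y$, the ratio $\langle v_{y+t},v_{x+t}\rangle/\langle v_y,v_x\rangle$ has modulus one, and the product of these ratios along any closed path is $1$. The ratio therefore equals $h(x)\overline{h(y)}$ for some unimodular function $h$. Consequently $v_x\mapsto h(x)v_{x+t}$ extends to a unitary operator $U_t$ on the closed span of the $v_x$, and
\[
U_tP_xU_t^*=P_{x+t}\quad\text{for all }x.
\]
Since the graph is connected, an operator on this span that commutes with all $P_x$ is scalar. Hence $U_tU_{t'}$ is a scalar multiple of $U_{t+t'}$.

For small $t$, choose the phase of $U_t$ so that $U_tv_0=P_tv_0/\|P_tv_0\|$. This vector is continuous in $t$. The identity $U_tP_yv_x=P_{y+t}U_tv_x$ carries continuity from $U_tv_x$ to $U_tv_y$ whenever $x,y$ are adjacent. Thus $U_t$ is strongly continuous near $0$, and by Bargmann's theorem we may assume \eqref{eq:weyl}.

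Define $g$ by $U_xv_0=g(x)v_x$. The operator $\bar gKg$ has the kernel $\tilde K(x,y)=\rho\langle U_yv_0,U_xv_0\rangle$, and \eqref{eq:weyl} gives
\[
\tilde K(x+t,y+t)=e^{iB(t,x-y)}\tilde K(x,y).
\]
This says that $\bar gKg$ commutes with $\tau_t$.

\emph{Uniqueness.} Let $B',g',\tau'_t$ have the same property. Then $K$ commutes with $g\tau_t\bar g$ and with $g'\tau'_t\bar g'$. The quotient of these two operators is a multiplication operator commuting with $K$. It is scalar because $K(x,y)\ne0$ near the diagonal. The group commutators $e^{2iB(t,t')}$ and $e^{2iB'(t,t')}$ therefore coincide for all $t,t'$, and $B=B'$.
\end{proof}

From now on we replace $K$ by $\bar gKg$, so that $K$ and $T$ commute with all $\tau_t$. We also pass to linear coordinates $(z,u)\in\C^r\times\R^s$ in which
\begin{equation}\label{eq:normal}
B\bigl((w,y),(z,u)\bigr)=\operatorname{Im}(\bar z\cdot w),
\end{equation}
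and transport $K$ unitarily. For $s=0$ the intensity in these coordinates is $\nu\pi^{-r}$. If $r$ or $s$ vanishes, the corresponding factor is a single point of mass one.

Let $\theta_1(D)\ge\theta_2(D)\ge\cdots$ be the eigenvalues of $K_D=\one_DK\one_D$. They do not change when $D$ is translated. By \cite{HKPV}, $\#_D$ is distributed as a sum of independent Bernoulli variables with parameters $\theta_j(D)$. In particular,
\begin{equation}\label{eq:bern}
\Prob_K(\#_D\ge n)\ge\theta_1(D)\cdots\theta_n(D).
\end{equation}

\section{Estimates for products of eigenvalues}\label{sec:triang}

We first recall the standard decomposition of $L^2$ into Landau levels. Let $\F\subset L^2(\C^r\times\R^s)$ consist of the functions
\[
f(z,u)=F(z,u)e^{-|z|^2/2}
\]
for which $z\mapsto F(z,\cdot)\in L^2(\R^s)$ is entire. This is the tensor product of the Fock space with $L^2(\R^s)$. The orthogonal projection onto $\F$ acts in the first variable with the kernel $\pi^{-r}\exp(z\cdot\bar z'-|z|^2/2-|z'|^2/2)$. The substitution $z'=z-w$ shows that this projection equals
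\[
\pi^{-r}\int_{\C^r}e^{-|w|^2/2}\,\tau_{(w,0)}\,dw.
\]
It therefore commutes with $T$, and $T\F\subset\F$. This is how entire functions enter the argument for an arbitrary kernel.

For $f\in\F$ consider the $L^2$-valued entire function of $w\in\C^r$
\begin{equation}\label{eq:gen}
E_wf:=e^{|w|^2/2}\tau_{(w,0)}f=F(z-w,u)\,e^{\bar z\cdot w-|z|^2/2}
=\sum_{\beta\in\Z_+^r}\frac{w^\beta}{\sqrt{\beta!}}\,J_\beta f,
\end{equation}
where the last equality defines $J_\beta f$.

\begin{lemma}\label{lem:landau}
The maps $J_\beta\colon\F\to L^2$ are isometries with mutually orthogonal ranges that span $L^2$, and $TJ_\beta=J_\beta T$. We have $T\F\ne\{0\}$. If $s=0$, then $\dim T\F\ge\nu$.
\end{lemma}

\begin{proof}
For $f,f'\in\F$ we have $\langle E_wf,E_{w'}f'\rangle=e^{w\cdot\bar w'}\langle f,f'\rangle$. Indeed, for functions of the form $e^{z\cdot\bar a-|z|^2/2}\eta(u)$ this is a Gaussian integral, and these functions span $\F$. Comparing Taylor coefficients gives $\langle J_\beta f,J_{\beta'}f'\rangle=\delta_{\beta\beta'}\langle f,f'\rangle$.

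Taking $a=w$, we find among the functions $E_wf$ a nonzero multiple of $e^{-|z-2w|^2/2}\eta(u)$. The translates of a Gaussian span $L^2(\C^r)$, so the ranges of the $J_\beta$ span $L^2$. The relation $TE_w=E_wT$ gives $TJ_\beta=J_\beta T$. Since $T\ne0$, it follows that $T\F\ne\{0\}$.

Let $s=0$. For a unit vector $f\in\F$ and a bounded set $D$, the orthogonality of monomials gives
\begin{equation}\label{eq:density}
\sum_\beta\|\one_DJ_\beta f\|^2=\pi^{-r}\int\|\one_DE_wf\|^2e^{-|w|^2}dw
=\pi^{-r}\int\|\one_D\tau_wf\|^2dw=\pi^{-r}|D|.
\end{equation}
Suppose that $T\F$ has a finite orthonormal basis $f_1,\dots,f_N$. The range of $K$ lies in the closed span of the $J_\beta f_i$. As $0\le K\le1$, the operator $K$ is dominated by the projection onto this span. Hence $\nu\pi^{-r}|D|=\tr K_D\le N\pi^{-r}|D|$.
\end{proof}

Let $\Omega=\{z\in\C^r:\sum_j|z_j|^2/R_j^2<1\}$ be an ellipsoid. The monomials are orthogonal in $L^2(\Omega)$, and
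\begin{equation}\label{eq:omega}
\omega_\alpha:=\frac1{\alpha!}\int_\Omega|z^\alpha|^2dz=\frac{\pi^r\prod_jR_j^{2\alpha_j+2}}{(|\alpha|+r)!},
\qquad
\int_\Omega z^\alpha e^{\bar z\cdot w}dz=\omega_\alpha w^\alpha.
\end{equation}
Let $I\subset\R^s$ be a cube. Let $\zeta_1,\dots,\zeta_Q\in\C^r$ be points such that the sets $(\zeta_i+\Omega)\times I$ are disjoint and contained in $D$. Define the evaluation operator $M\colon\F\to L^2(I)^Q$ by
\[
Mf=\bigl(G(\zeta_i,\cdot)|_I\bigr)_{i=1}^Q,\qquad\text{where }Tf=G(z,u)e^{-|z|^2/2}.
\]
By the mean value property, $Mf$ is the image of $\one_DTf$ under a bounded operator, so $M$ is compact. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its nonzero singular values.

\begin{proposition}\label{prop:triang}
For every set $\mathcal A$ of $n$ distinct pairs $(\alpha,l)$, where $\alpha\in\Z_+^r$ and $l$ indexes a nonzero singular value of $M$, we have
\[
\theta_1(D)\cdots\theta_n(D)\ge c_D^{\,n}\prod_{(\alpha,l)\in\mathcal A}\omega_\alpha\sigma_l^2,
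\qquad c_D=\inf_{(z,u)\in D}e^{-|z|^2}.
\]
\end{proposition}

\begin{proof}
Put $Y=e^{|z|^2/2}\one_DT$. The square of the $j$-th singular value of $Y$ is at most $\theta_j(D)/c_D$. For $\psi=(\psi_1,\dots,\psi_Q)\in L^2(I)^Q$ set
\[
\varphi_{\alpha,\psi}(z,u)=\frac1{\sqrt{\alpha!\,\omega_\alpha}}\sum_{i=1}^Q\overline{(z-\zeta_i)^\alpha}\;\one_{\zeta_i+\Omega}(z)\,\psi_i(u).
\]
These functions vanish outside $D$, and $\langle\varphi_{\alpha,\psi},\varphi_{\alpha',\psi'}\rangle=\delta_{\alpha\alpha'}\langle\psi,\psi'\rangle$.

Take $f\in\F$, write $Tf=Ge^{-|z|^2/2}$, and introduce the entire functions $G_i(z)=\int_IG(z,u)\overline{\psi_i(u)}\,du$. We apply \eqref{eq:gen} to $Tf$, expand $G_i$ in a Taylor series at $\zeta_i-w$, and use \eqref{eq:omega}:
\begin{align*}
\sum_\beta\frac{w^\beta}{\sqrt{\beta!}}\langle YJ_\beta f,\varphi_{\alpha,\psi}\rangle
&=\frac1{\sqrt{\alpha!\,\omega_\alpha}}\sum_ie^{\bar\zeta_i\cdot w}\int_\Omega G_i(\zeta_i+z-w)\,e^{\bar z\cdot w}z^\alpha\,dz\\
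&=\frac1{\sqrt{\alpha!\,\omega_\alpha}}\sum_ie^{\bar\zeta_i\cdot w}\sum_{\eta\in\Z_+^r}\frac{\partial^\eta G_i(\zeta_i-w)}{\eta!}\,\omega_{\alpha+\eta}\,w^{\alpha+\eta}.
\end{align*}
The series converges locally uniformly in $w$. Every term is divisible by $w^\alpha$, and only $\eta=0$ contributes to the coefficient of $w^\alpha$. Therefore
\begin{equation}\label{eq:entries}
\begin{aligned}
\langle YJ_\beta f,\varphi_{\alpha,\psi}\rangle&=0\quad\text{unless $\beta_j\ge\alpha_j$ for all $j$},\\
\langle YJ_\alpha f,\varphi_{\alpha,\psi}\rangle&=\sqrt{\omega_\alpha}\,\langle Mf,\psi\rangle.
\end{aligned}
\end{equation}

Choose orthonormal systems $f_l\in\F$ and $\psi^{(l)}\in L^2(I)^Q$ with $Mf_l=\sigma_l\psi^{(l)}$. The two systems $J_\alpha f_l$ and $\varphi_{\alpha,\psi^{(l)}}$, indexed by $(\alpha,l)\in\mathcal A$, are orthonormal. Order $\mathcal A$ so that $|\alpha|$ is nondecreasing. By \eqref{eq:entries}, the matrix of $Y$ in these systems is triangular, with diagonal entries $\sqrt{\omega_\alpha}\,\sigma_l$. The modulus of its determinant is at most the norm of the $n$-th exterior power of $Y$, which is the product of the $n$ largest singular values of $Y$.
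\end{proof}

For $s>0$ the numbers $\sigma_l^2$ will be the eigenvalues of a truncated convolution operator. We need only a rough bound of classical type; compare \cite{Wid}, and see \cite{BJK} for the connection with the Remez inequality. Our normalization is $\hat\psi(\xi)=\int\psi(u)e^{-i\xi\cdot u}du$.

\begin{lemma}\label{lem:conv}
Let $s\ge1$, let $I=(-R,R)^s$, and let $\chi\ge0$ be a bounded function on $\R^s$ that does not vanish almost everywhere. There is $c>0$ such that, for every $k\ge0$, the inequality
\[
\int\chi\,|\hat\psi|^2\,d\xi\ge\frac{c^{k+1}}{k!^2}\,\|\psi\|^2
\]
holds on a subspace of $L^2(I)$ of dimension $\binom{k+s}s$.
\end{lemma}

\begin{proof}
It suffices to treat large $k$. Fix a compact set $S$ of positive measure on which $\chi$ is bounded away from zero, and a cube $W\supset S\cup[-1,1]^s$. Let $H$ be a polynomial of degree at most $k$, and let $[H]$ be the largest modulus of its coefficients.

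The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
\[
\sup_W|H|\le\bigl(4s|W|/|S'|\bigr)^k\sup_{S'}|H|
\]
for real $H$ and every $S'\subset W$ of positive measure. We apply it to the real and imaginary parts of $H$, taking for $S'$ the subset of $S$ on which $|H|^2\le2\|H\|_{L^2(S)}^2/|S|$. This subset has measure at least $|S|/2$. Next, a polynomial of degree at most $k$ in one variable that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ in the unit disc, by Bernstein's lemma. Using this in each variable, together with Cauchy's estimate, we obtain
\[
[H]\le C^k\|H\|_{L^2(S)}.
\]

Put $\Psi_k(u)=\prod_j(1-u_j^2/R^2)_+^k$ and $\psi=H(-i\partial)\Psi_k$. The weak derivatives of $\Psi_k$ of order at most $k$ are bounded functions vanishing outside $I$. The polynomial $(1-x^2)^k$ is a product of $2k$ linear factors, so its $l$-th derivative is at most $4^k(2k)^l$ in modulus on $[-1,1]$. Hence $\|\psi\|\le C^kk^k[H]$.

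The functions $\Psi_k/\int\Psi_k$ form an approximate identity. For large $k$ we thus have $|\hat\Psi_k|\ge\frac12\int\Psi_k\ge c^k$ on $S$. Since $\hat\psi=H\hat\Psi_k$,
\[
\int\chi\,|\hat\psi|^2d\xi\ge c^k[H]^2\ge c^kk^{-2k}\|\psi\|^2.
\]
The map $H\mapsto\psi$ is injective and $k^k\le e^kk!$, so the lemma follows.
\end{proof}

\section{Conclusion of the proof of Theorem~\ref{thm:main}}\label{sec:end}

Assign to a triple $(\alpha,\gamma,i)\in\Z_+^r\times\Z_+^s\times\{1,\dots,Q\}$ the \emph{weight} $|\alpha|+2|\gamma|$. The number of triples of weight at most $k$ is
\[
N(k)=\frac{Q\,k^m}{2^s\,m!}+O(k^{m-1}).
\]
List the triples in order of nondecreasing weight, and let $k_j$ be the weight of the $j$-th one. By \eqref{eq:pA} we have $k_j=(m+1)Aj^{1/m}+O(1)$. Stirling's formula now gives, for any fixed $b>0$,
\begin{equation}\label{eq:stirling}
\prod_{j=1}^n\frac{b^{k_j+1}}{k_j!}=\exp\bigl(-An^p\log n+O(n^p)\bigr).
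\end{equation}

\paragraph{The lower bound.}
We apply Proposition~\ref{prop:triang} with $\Omega$ a small ball, so that $\omega_\alpha\ge c^{|\alpha|+1}/|\alpha|!$.

First let $s=0$. By Lemma~\ref{lem:landau}, the space $T\F$ contains $Q=\lceil\nu\rceil$ linearly independent functions $G_l(z)e^{-|z|^2/2}$. The $G_l$ are entire, so they remain independent on the interior of $D$. Hence there are interior points $\zeta_1,\dots,\zeta_Q$ of $D$ with $\det(G_l(\zeta_i))\ne0$. For small $\Omega$ the sets $\zeta_i+\Omega$ are disjoint and lie in $D$. The operator $M\colon\F\to\C^Q$ is onto, and therefore has $Q$ nonzero singular values, which we label by $i=1,\dots,Q$.

Now let $s>0$, so that $Q=1$. For $\zeta\in\C^r$ define $M_0\colon\F\to L^2(\R^s)$ by $M_0f=G(\zeta,\cdot)$, where $Tf=Ge^{-|z|^2/2}$. Since $T\F\ne\{0\}$, we can choose $\zeta$ with $M_0\ne0$. After translating $D$, we have $(\zeta+\Omega)\times I\subset D$ for a small ball $\Omega$ and a small cube $I$ centred at the origin.

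The operator $M_0$ is bounded and commutes with translations in $u$. Thus $M_0M_0^*$ is a nonzero nonnegative Fourier multiplier, and $MM^*$ is its compression to $L^2(I)$. Label the singular values of $M$ by $\gamma\in\Z_+^s$ in order of nondecreasing $|\gamma|$. Lemma~\ref{lem:conv} and the minimax principle give $\sigma_\gamma^2\ge c^{|\gamma|+1}/|\gamma|!^2$.

In both cases the pairs $(\alpha,l)$ of Proposition~\ref{prop:triang} correspond to our triples, and a triple of weight $k$ satisfies
\[
\omega_\alpha\sigma_l^2\ge\frac{c^{k+1}}{|\alpha|!\,|\gamma|!^2}\ge\frac{c^{k+1}}{k!}.
\]
Taking the first $n$ triples and using \eqref{eq:stirling}, we obtain
\begin{equation}\label{eq:prod}
\theta_1(D)\cdots\theta_n(D)\ge\exp\bigl(-An^p\log n-Cn^p\bigr).
\end{equation}
Together with \eqref{eq:bern}, this proves \eqref{eq:lower}.

\paragraph{Extremal operators.}
The examples are products of Landau level projections and sine kernels. The decay of their eigenvalues is known \cite{MR,RW,Wid}, but the direct argument is short. We work in the coordinates \eqref{eq:normal}.

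Let $f_i$, $1\le i\le Q$, be the functions $z_1^{i-1}e^{-|z|^2/2}$, normalized in $L^2(\C^r)$; for $r=0$ take $f_1=1$. Fix $h>0$, let $L_0,L_1,\dots$ be the orthonormal polynomials in $L^2[-h,h]$, and put
\[
\eta_l(x)=\frac1{\sqrt{2\pi}}\int_{-h}^hL_l(\xi)e^{ix\xi}\,d\xi.
\]
The functions
\[
\varepsilon_{\alpha,\gamma,i}(z,u)=J_\alpha f_i(z)\,\eta_{\gamma_1}(u_1)\cdots\eta_{\gamma_s}(u_s)
\]
are orthonormal. Let $\Pi$ be the projection onto their closed span. In the variable $z$ this span is generated by the magnetic translates of the $f_i$. In the variable $u$ it consists of the functions with spectrum in $[-h,h]^s$. So $\Pi$ commutes with all $\tau_t$.

By \eqref{eq:density}, $\Pi$ is locally of trace class, with intensity $Q\pi^{-r}(h/\pi)^s$. If $s>0$, take $K=\Pi$ and choose $h$ to obtain the prescribed intensity. If $s=0$, take $K=(\nu/Q)\Pi$. In either case a translation conjugates $K$ by a unimodular function, so $\Prob_K$ is stationary, and its field is $B$.

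For $z$ in a bounded set we have $|E_wf_i(z)|\le Ce^{C|w|}$. Cauchy's estimate on the polydisc of radius $|\alpha|+1$ gives $|J_\alpha f_i(z)|^2\le C^{|\alpha|+1}/|\alpha|!$. Since $L_l$ is orthogonal to polynomials of lower degree, Taylor's formula for $e^{ix\xi}$ gives $|\eta_l(x)|\le(h|x|)^l/l!$. Moreover, $k!\le(2s+1)^k|\alpha|!\,\gamma!^2$ for $k=|\alpha|+2|\gamma|$. Enumerating the basis as we did the triples, we conclude that
\[
\|\one_D\varepsilon_j\|^2\le\mu_j:=C^{k_j+1}/k_j!.
\]

For $x\ge1$, the Bernoulli representation and Hadamard's inequality for the Gram matrix of the $\one_D\varepsilon_j$ yield
\[
x^n\,\Prob_K(\#_D\ge n)\le\det\bigl(1+(x-1)K_D\bigr)\le\det(1+x\Pi_D)\le\prod_j(1+x\mu_j).
\]
For large $n$ we have $\mu_n\le\min(1,\mu_1,\dots,\mu_{n-1})$ and
\[
\sum_{j>n}\frac{\mu_j}{\mu_n}\le\sum_{l\ge0}2^{-l}N(k_n+l)\le Cn.
\]
Take $x=1/\mu_n$. Bound $1+x\mu_j$ by $2x\mu_j$ for $j\le n$ and by $e^{x\mu_j}$ for $j>n$. This gives
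\begin{equation}\label{eq:hadamard}
\Prob_K(\#_D\ge n)\le C^n\mu_1\cdots\mu_n,
\end{equation}
and after enlarging $C$ the inequality holds for all $n\ge1$. Now \eqref{eq:stirling} gives \eqref{eq:upper}, which finishes the proof of Theorem~\ref{thm:main}. \qed

\section{The case of a ball in even dimension}\label{sec:ball}

\begin{proof}[Proof of Theorem~\ref{thm:gin}]
The Ginibre kernel is the projection $\Pi$ of Section~\ref{sec:end} with $s=0$ and $Q=1$, so it satisfies \eqref{eq:upper} with these parameters. If the field of $K$ is degenerate, the exponent $p$ of $K$ is smaller than that of the Ginibre kernel. If $s=0$ and $\nu>1$, the exponents agree and the constant $A$ of $K$ is smaller. In both cases Theorem~\ref{thm:main} shows that the ratio of the two probabilities is positive and that its $n$-th root tends to infinity.

It remains to consider $s=0$ and $\nu\le1$, so that $d=2r$ and $Q=1$. An orthogonal change of variables splits $B$ into $2\times2$ blocks, and a dilation in each of the $r$ planes then brings it to the form \eqref{eq:normal}. The ball $D$ becomes a translate of an ellipsoid $\Omega$ with semi-axes $R_1,\dots,R_r$. Its mean number of particles is $\nu R_1^2\cdots R_r^2/r!$. Define $R$ by
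\[
R^{2r}=\nu R_1^2\cdots R_r^2.
\]
Since the intensities agree, $\#_D$ under $\Prob_\Gin$ is distributed as the number of particles of the undilated Ginibre process in the ball $\{|z|<R\}$.

The basis of Section~\ref{sec:end} for this process is $\varepsilon_\alpha=(\pi^r\alpha!)^{-1/2}\bar z^\alpha e^{-|z|^2/2}$. By \eqref{eq:omega}, the mass of $\varepsilon_\alpha$ in the ball is at most $R^{2(|\alpha|+r)}/(|\alpha|+r)!$. The proof of \eqref{eq:hadamard} applies to these majorants and gives
\begin{equation}\label{eq:ginup}
\Prob_\Gin(\#_D\ge n)\le C^n\prod_{j=1}^n\frac{R^{2(k_j+r)}}{(k_j+r)!}.
\end{equation}

Choose a point $\zeta$ at which some function in $T\F$ does not vanish, and translate $D$ so that $D=\zeta+\Omega$. The operator $M$ then has one nonzero singular value. Proposition~\ref{prop:triang} gives
\[
\theta_1(D)\cdots\theta_n(D)\ge c^n\prod_{\alpha\in\mathcal A}\omega_\alpha
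\]
for every set $\mathcal A$ of $n$ multi-indices. Apply this to the first $n$ multi-indices and to their images under each of the $r!$ permutations of coordinates, and take the geometric mean of the resulting inequalities. In \eqref{eq:omega} this replaces every $R_j^2$ by $(R_1^2\cdots R_r^2)^{1/r}=\nu^{-1/r}R^2$. Hence
\[
\theta_1(D)\cdots\theta_n(D)\ge c^n\prod_{j=1}^n\frac{(\nu^{-1/r}R^2)^{k_j+r}}{(k_j+r)!}.
\]
Combining this with \eqref{eq:bern} and \eqref{eq:ginup}, we find
\[
\frac{\Prob_K(\#_D\ge n)}{\Prob_\Gin(\#_D\ge n)}\ge c^n\,\nu^{-(k_1+\dots+k_n)/r}.
\]
Since $\nu\le1$ and $(k_1+\dots+k_n)/n\to\infty$, both assertions follow.
\end{proof}

\begin{remark*}
The Weyl--Heisenberg ensembles of Abreu, Pereira, Romero and Torquato \cite{APRT} satisfy Assumption~\ref{asm}. For them the $\theta_j(D)$ are the eigenvalues of a time-frequency localization operator, and the standard Gaussian window gives the Ginibre process. The proof above therefore has the following consequence. For a ball in phase space and any window of unit $L^2$ norm, the product of the $n$ largest eigenvalues is at least $c^n$ times its value for the Gaussian window, with $c>0$ depending on the window and the ball.
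\end{remark*}

\section{The case of pair functionals}\label{sec:pair}

To bound $\mathbf S_q$ from below we prescribe the numbers of particles in several small balls. As $q$ may change sign, we also need the rest of its support to be empty.

\begin{lemma}\label{lem:several}
Let $K$ satisfy Assumption~\ref{asm}. Let $D_1,\dots,D_L$ be disjoint translates of a ball, contained in a bounded Borel set $D$. For $n$ divisible by $L$, let $\mathcal E_n$ be the event that each $D_i$ contains exactly $n/L$ particles and $D$ contains no others. Then
\[
\Prob_K(\mathcal E_n)\ge\exp\bigl(-An^p\log n-Cn^p\bigr).
\]
\end{lemma}

\begin{proof}
We first check that $\|K_D\|<1$, by the translation argument of Amrein and Berthier \cite{AB}. If $K_Df=f\ne0$, then $\langle(1-K)f,f\rangle=0$, whence $Kf=f$ and $K\tau_tf=\tau_tf$ for all $t$. Let $t$ run over a unit segment of the first coordinate axis. The functions $\tau_tf$ are linearly independent, because the essential suprema of the first coordinate over their supports are distinct. All of them are fixed by the compact operator $K_{D'}$ for a larger bounded set $D'$, which is impossible.

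For a bounded Borel set $S$ put $\Gamma_S=T\one_ST=\int_S\langle\cdot,V_x\rangle V_x\,dx$, with $V_x$ as in Section~\ref{sec:field}. The nonzero eigenvalues of $\Gamma_S$ are those of $K_S$. Since $\|K_D\|<1$, the density of the event that the configuration in $D$ is exactly $\{x_1,\dots,x_n\}$ equals $\det(1-K_D)$ times the principal minor of the kernel of $K_D(1-K_D)^{-1}$ at these points, see \cite{Mac,ST}. That kernel is $\langle(1-\Gamma_D)^{-1}V_y,V_x\rangle$. As $(1-\Gamma_D)^{-1}\ge1$, its principal minors dominate those of $K$.

Let $S_1,\dots,S_n$ be a list containing each $D_i$ exactly $n/L$ times. Then
\[
\Prob_K(\mathcal E_n)\ge\frac{\det(1-K_D)}{n!}\int_{S_1\times\dots\times S_n}\det\bigl(K(x_i,x_j)\bigr)\,dx_1\cdots dx_n.
\]
The integrand equals $\prod_j\dist(V_{x_j},W_j)^2$, where $W_j$ is the span of $V_{x_1},\dots,V_{x_{j-1}}$. The integral of $\dist(V_x,W_j)^2$ over $x\in S_j$ is the trace of the compression of $\Gamma_{S_j}$ to $W_j^\perp$. Since $\dim W_j<j$, this trace is at least $\theta_j(S_j)=\theta_j(D_1)$. Integrating successively in $x_n,\dots,x_1$, we get
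\[
\Prob_K(\mathcal E_n)\ge\frac{\det(1-K_D)}{n!}\,\theta_1(D_1)\cdots\theta_n(D_1).
\]
It remains to use \eqref{eq:prod}, together with $\det(1-K_D)>0$ and $\log n!=O(n^p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pair}]
Fix $0<\Lambda'<\Lambda(q)$. Uniform measures on finite sets are weakly dense among probability measures, and $q$ is continuous. Hence there are disjoint translates $D_1,\dots,D_L$ of a small ball such that
\[
\frac1{L^2}\sum_{i,j=1}^L\inf_{D_i\times D_j}q\ge\Lambda'.
\]
Choose a ball $D$ that contains all the $D_i$ and is so large that $q$ is supported in $D\times D$. On the event $\mathcal E_n$ we have $\mathbf S_q\ge\Lambda'n^2$. Lemma~\ref{lem:several} gives
\[
\log\E_{\Prob_K}e^{\lambda\mathbf S_q}\ge\lambda\Lambda'n^2-An^p\log n-Cn^p,\qquad n=L,2L,\dots
\]
If $p<2$, the right-hand side is unbounded in $n$ for every $\lambda>0$.

If $p=2$, let $n$ be the largest multiple of $L$ not exceeding $e^{(\lambda\Lambda'-C-1)/A}$. For large $\lambda$ the right-hand side is at least $n^2\ge ce^{\kappa_*\Lambda'\lambda}$. Letting $\Lambda'$ increase to $\Lambda(q)$ proves the lower bound.

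Finally, the definition of $\Lambda(q)$, applied to the empirical measure of the particles in $D$, gives $\mathbf S_q\le\Lambda(q)\#_D^2$. For extremal $K$ the matching upper bound therefore follows from Corollary~\ref{cor:count}.
\end{proof}

\section{Concluding remarks}

Both the determinantal structure and the invariance under all translations are needed. A uniformly shifted lattice is stationary and has a bounded number of particles in every ball. The same boundedness holds for the $\Z^d$-invariant determinantal process that places one uniform particle in each unit cube.

In Theorem~\ref{thm:gin} one cannot take $c=1$ unless $\#_D$ has the same law under the two processes, since the two sequences of probabilities have the same sum. For a nondegenerate field and $\nu=1$, we do not know whether the inequality holds with $c=1$ for all sufficiently large $n$. Our proof of that theorem also uses the shape of $D$. For other sets, and in odd dimension, we have not identified the optimal coefficient of $n^p$ in \eqref{eq:lower}.

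The argument relies on the representation of correlation functions as Gram determinants. It does not cover non-Hermitian kernels or the Pfaffian processes considered in \cite{Buf}, and it would be interesting to know whether a stationary Pfaffian process in $\R^3$ can satisfy \eqref{eq:subP}.

\end{document}
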